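\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\KG}{K_{\text{GUE}}}

\begin{document}

\title{Universality near the soft edge:\\ A short proof for even polynomial confinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the two-point kernel of a unitary-invariant Hermitian matrix ensemble, with a fixed even polynomial confinement potential, converges to the Airy kernel in the soft-edge scaling limit. The convergence is uniform on compact sets and includes the density of states. This covers the quartic and sextic ensembles of Kanzieper and Freilikher. The result is known; the contribution is a proof by elementary real analysis that assumes no asymptotics of orthogonal polynomials, recursion coefficients or bulk densities. The amplitude of the Airy function is fixed by the reproducing property of the kernel at a single zero of the wavefunction.
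\end{abstract}

\maketitle

\section{Introduction}

Consider $N\times N$ Hermitian matrices distributed with the density
\begin{equation}
P[\mathbf H]=\mathcal Z_N^{-1}\exp\{-2\Tr V(\mathbf H)\},\qquad
V(\eps)=\sum_{k=1}^m g_k\eps^{2k},\quad g_m>0,
\label{model}
\end{equation}
where the real coefficients $g_k$ do not depend on $N$. Every correlation function of the eigenvalues is a determinant built from one two-point kernel \cite{Mehta}. Local universality is therefore a statement about scaling limits of this kernel.

Near the soft edge, universality of the density of states goes back to Bowick and Br\'ezin \cite{BB}. Kanzieper and Freilikher \cite{KF} obtained the Airy kernel for $V=\eps^4/2$ and $V=\eps^6/12$, and later for more general potentials \cite{KF2}. They approximated a differential equation for the wavefunctions by the Airy equation, and found the amplitude of the solution by fitting to the bulk density. The fitting presupposes that the edge and bulk approximations hold in a common region, which is not proved in Ref.~\cite{KF}.

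Several rigorous approaches are now available. Riemann--Hilbert analysis \cite{BI,DKMVZ} gives the orthogonal polynomials in the whole complex plane, and Deift and Gioev \cite{DG} deduced the Airy limit from it for all polynomial potentials. For the quartic weight, Bo and Wong \cite{BW} also obtained uniform Airy asymptotics of the polynomials. Pastur and Shcherbina \cite{PS} proved weak convergence of the correlation functions by resolvent estimates, starting from a separately established $1/N$ expansion of the recursion coefficients. Levin and Lubinsky \cite{LL} reduced the problem by complex analysis to asymptotics of the kernel on the diagonal. Random operators, Dyson dynamics and transport maps reach general $\beta$ ensembles \cite{KRV,BEY,BFG}, through long probabilistic arguments. The short operator argument of Ref.~\cite{Bornemann} gives strong operator convergence for the classical weights.

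Our question is how little is needed for a complete proof. We keep the differential equation of Ref.~\cite{KF} but approximate its solution only on bounded intervals of the scaled variable. Elsewhere we use just one fact, that the wavefunction is controlled by its size near the edge. This suffices to pass to the limit in the reproducing identity, provided that the identity is evaluated at a zero of the wavefunction. The amplitude then follows without any fitting.

The limit in question is the edge kernel of the Gaussian unitary ensemble (GUE) \cite{Forrester,TW},
\begin{equation}
\KG(s,t)=\frac{\Ai(s)\Ai'(t)-\Ai(t)\Ai'(s)}{s-t}
=\int_0^\infty\Ai(s+x)\Ai(t+x)\,dx .
\label{airy}
\end{equation}
We use the following textbook properties of $\Ai$. Up to a factor, it is the only solution of $y''=sy$ bounded on the real line. It has real zeros, all simple. It decays rapidly at $+\infty$ together with its derivative, and its Fourier transform is $e^{ik^3/3}$. The second form in Eq.~\eqref{airy} follows by differentiating the first along $(s+x,t+x)$. Since $|e^{ik^3/3}|=1$, Plancherel's theorem then gives
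\begin{equation}
\int\KG(s,t)^2\,dt=\int_0^\infty\Ai(s+x)^2\,dx=\KG(s,s)>0 .
\label{airyrep}
\end{equation}
Integrals without limits run over the real line.

Let $P_n$ be the orthonormal polynomials for the weight $e^{-2V}$, with positive leading coefficients. The wavefunctions $\psi_n=P_ne^{-V}$ have parity $(-1)^n$ and satisfy
\begin{equation}
\eps\psi_n=a_{n+1}\psi_{n+1}+a_n\psi_{n-1},\qquad a_0=0,\quad a_n>0\ \ (n\ge1).
\label{rec}
\end{equation}
The two-point kernel is given by the Christoffel--Darboux formula \cite{Szego},
\begin{equation}
K_N(x,y)=\sum_{n=0}^{N-1}\psi_n(x)\psi_n(y)
=a_N\frac{\psi_N(x)\psi_{N-1}(y)-\psi_N(y)\psi_{N-1}(x)}{x-y}.
\label{CD}
\end{equation}
Put $c_j=4^{-j}\binom{2j}{j}$, and define the edge $D_N$ as the largest real root of
\begin{equation}
\sum_{k=1}^m 2k\,g_kc_kD_N^{2k}=N .
\label{edge}
\end{equation}
The scaled variable and the scaled kernel are
\begin{equation}
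\eps_s=D_N\Bigl(1+\frac{s}{2L^2}\Bigr),\qquad L=(mN)^{1/3},\qquad
\widehat K_N(s,t)=K_N(\eps_s,\eps_t)\frac{d\eps_s}{ds}.
\label{scale}
\end{equation}

\medskip\noindent\textbf{Theorem.}
\textit{For every fixed potential of the form \eqref{model}, $\widehat K_N(s,t)\to\KG(s,t)$ as $N\to\infty$, uniformly on compact subsets of $\mathbb R^2$. In particular, the scaled density of states $\widehat K_N(s,s)$ tends to $\Ai'(s)^2-s\Ai(s)^2$, and the scaled correlation functions tend to $\det[\KG(s_i,s_j)]$.}
\medskip

Section~\ref{mono} proves this for monomials, which include both ensembles of Ref.~\cite{KF}. Section~\ref{poly} adds the lower-order terms. Throughout, $\kappa$ denotes positive constants depending only on $V$, and $f\asymp g$ means that $f/g$ lies between two such constants.

\section{Monomial confinement potential}
\label{mono}

Let $V(\eps)=g\eps^{2m}$ with $g>0$, so that $2mg\,c_mD_N^{2m}=N$.

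\subsection{Recursion coefficients}

We first show that, for each fixed integer $j$,
\begin{equation}
a_{N+j}=\tfrac12D_N\,[1+O(N^{-1})].
\label{aN}
\end{equation}
Sharper results are known \cite{LQ,MN,MNZ}. The proof below combines Freud's equation \cite{Freud} with the positivity of its linearization, an idea due to Magnus \cite{Magnus}, and with an exponential weight of the Combes--Thomas type \cite{CT}.

Consider walks on $\{0,1,2,\dots\}$ with steps $\pm1$. Give the weight $a_n$ to a step across the bond $n$, which joins $n-1$ and $n$. By Eq.~\eqref{rec}, $\int y^k\psi_i\psi_j\,dy$ is the total weight of the walks of length $k$ from $i$ to $j$. If a walk $\omega$ crosses the bond $n$ exactly $\omega_n$ times, its weight is $a^\omega=\prod_na_n^{\omega_n}$.

Comparing leading coefficients and integrating by parts, we have
\[
\frac n{a_n}=\int P_n'P_{n-1}e^{-2V}dy=2\int V'\psi_n\psi_{n-1}\,dy .
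\]
The closed walks of length $2m$ that cross the bond $n$ at a prescribed step have total weight $2a_n\int y^{2m-1}\psi_n\psi_{n-1}\,dy$. Summing over the $2m$ steps gives Freud's equation in the form
\begin{equation}
\sum_\omega g\,\omega_n\,a^\omega=n\qquad(n\ge1),
\label{freud}
\end{equation}
where $\omega$ runs over closed walks of length $2m$ with any starting point. The sum has a bounded number of nonzero terms, involving only bonds within distance $m$ of $n$. A walk that stays on the bond $n$ gives $a_n^{2m}=O(n)$. Each term is then $O(a_nn^{1-1/(2m)})$, and so $a_n\asymp n^{1/(2m)}$.

Put $\alpha_n=D_n/2$. For $n>2m$ we have $\sum_\omega\omega_n=2m\binom{2m}m$, and $\alpha_{n+j}=\alpha_n[1+O(1/n)]$ for $|j|\le m$. Hence $\alpha$ satisfies Eq.~\eqref{freud} with an error $O(1)$. The sequence $\tau_n=\ln(a_n/\alpha_n)$ is bounded. By the mean value theorem, $g(a^\omega-\alpha^\omega)=\mu_\omega\,(\omega\cdot\tau)$, where $\omega\cdot\tau=\sum_n\omega_n\tau_n$ and $\mu_\omega\asymp n$ whenever $\omega_n\neq0$. Subtracting the two equations, we get
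\begin{equation}
\sum_\omega\omega_n\,\mu_\omega\,(\omega\cdot\tau)=O(1).
\label{lin}
\end{equation}

For $0<\eta<1$ let $\rho_n=e^{-\eta|n-N|}$ and $E=\sum_{n\ge1}n\rho_n\tau_n^2<\infty$. Multiply Eq.~\eqref{lin} by $\rho_n\tau_n$ and sum over $n$. On the bonds of a given walk, $\rho_n=\rho_\omega[1+O(\eta)]$, where $\rho_\omega$ is the value at its lowest bond. Using $(\sum_n\omega_n|\tau_n|)^2\le2m\sum_n\omega_n\tau_n^2$ in the error term, we obtain
\begin{equation}
\sum_\omega\mu_\omega\rho_\omega(\omega\cdot\tau)^2\le O(\eta)\,E+O(1)\sum_n\rho_n|\tau_n| ,
\label{energy}
\end{equation}
with constants independent of $\eta$ and $N$. All terms on the left are nonnegative, and the walks that stay on one bond already contribute at least $\kappa E$. Fix $\eta$ small enough to absorb the term $O(\eta)E$. The Cauchy--Schwarz inequality then gives $E=O(\sum_n\rho_n/n)=O(1/N)$. Since $N\tau_N^2\le E$, we have $\tau_N=O(1/N)$, which proves Eq.~\eqref{aN}.

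\subsection{Differential equations}

We follow Shohat's method \cite{Shohat,BC,KF2}. For $n=N$ or $n=N-1$, expand $P_n'$ in $P_0,\dots,P_{N-1}$ and integrate by parts in each coefficient. Since $P_n$ is orthogonal to $P_k'$ for $k<N$, this gives
\[
\psi_n'(x)+V'(x)\psi_n(x)=2\int K_N(x,y)V'(y)\psi_n(y)\,dy .
\]
Write $V'(y)=V'(x)-[V'(x)-V'(y)]$ and apply Eq.~\eqref{CD}. In the variable $z=x/D_N$ the result is
\begin{equation}
\frac{d\psi_N}{dz}=N(A\psi_{N-1}-B\psi_N),\qquad
\frac{d\psi_{N-1}}{dz}=N(B\psi_{N-1}-C\psi_N),
\label{ladder}
\end{equation}
where
\begin{equation}
(A,B,C)=\frac{D_N}{N}\bigl(I_{N,N},\ V'+I_{N,N-1},\ I_{N-1,N-1}\bigr),\qquad
I_{i,j}(x)=2a_N\int\frac{V'(x)-V'(y)}{x-y}\,\psi_i(y)\psi_j(y)\,dy .
\label{ABC}
\end{equation}
Here $A$ and $C$ are even polynomials in $z$ of degree $2m-2$, and $B$ is odd of degree $2m-1$.

By Eq.~\eqref{aN} and a count of walks, $\int y^{2j}\psi_n^2\,dy=c_jD_N^{2j}$ for $n=N,N-1$, and $\int y^{2j-1}\psi_N\psi_{N-1}\,dy=c_jD_N^{2j-1}$, both up to factors $1+O(1/N)$. Expanding the difference quotient in Eq.~\eqref{ABC}, we find, coefficient by coefficient,
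\begin{equation}
A,\,C=h+O(N^{-1}),\qquad B=zh+O(N^{-1}),\qquad
h(z)=\frac1{c_m}\sum_{j=0}^{m-1}c_jz^{2m-2-2j}.
\label{h}
\end{equation}
The identity $c_j=2(j+1)c_{j+1}-2jc_j$ shows that $h(1)=2m$. Also $A\ge\kappa(1+z^2)^{m-1}$ on the real line for large $N$, which we assume from now on.

Set $r=B/A$, $u=\psi_N$ and $v=\psi_{N-1}-r\psi_N$, regarded as functions of $z$. Then Eq.~\eqref{ladder} becomes
\begin{equation}
u'=NA\,v,\qquad v'=NA\,q\,u,\qquad q=r^2-\frac CA-\frac{r'}{NA}.
\label{uv}
\end{equation}
By Eq.~\eqref{h}, $r-z$, $r'-1$ and $q-(z^2-1)$ are $O(1/N)$ on compact sets. Moreover $q-(z^2-1)=R/A^3$, where $R$ is a polynomial of degree at most $3\deg A+2$ with coefficients $O(1/N)$. The lower bound on $A$ thus gives $q''=2+O(1/N)$ uniformly on the real line. As $q$ is even, it increases on $z\ge0$ and has a single zero $z_0=1+O(1/N)$ there.

Two consequences of Eq.~\eqref{uv} control $u$ away from the edge:
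\begin{equation}
\Bigl(u^2-\frac{v^2}q\Bigr)'=\frac{q'v^2}{q^2}\ge0\quad(0\le z<z_0),\qquad
(uv)'=NA(v^2+qu^2)\ge0\quad(z\ge z_0).
\label{sonin}
\end{equation}
The first is Sonin's classical device \cite{Szego}. It says that the majorant $u^2+v^2/|q|$ of $u^2$ grows towards $z_0$. The second, together with $uv\to0$ at infinity, gives $uv\le0$ for $z\ge z_0$. Hence $u^2$ is nonincreasing there.

\subsection{Soft-edge scaling limit}

Let $M=\max|\psi_N|$ and $z=1+s/(2L^2)$, and put $U_N(s)=u/M$, $W_N(s)=Lv/M$. Then $|U_N|\le1$ on the whole line, and Eq.~\eqref{uv} reads
\begin{equation}
U_N'=\frac A{2m}\,W_N,\qquad W_N'=\frac A{2m}\,L^2q\,U_N,
\label{UW}
\end{equation}
where $A/(2m)\to1$ and $L^2q\to s$ uniformly for bounded $s$. The point $z_0$ corresponds to $s=O(1/L)$. By Eq.~\eqref{sonin} and parity, either $u^2$ attains its maximum in $|s|\le1$, or this maximum is at most the value of $u^2+v^2/|q|$ at $s=-1$. In both cases, for large $N$,
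\begin{equation}
\max_{|s|\le1}\,(U_N^2+2W_N^2)\ge1 .
\label{nonzero}
\end{equation}

By Eq.~\eqref{UW}, $W_N'$ is locally bounded uniformly in $N$. Since $|U_N'|\le2$ somewhere in $[0,1]$, the same holds for $W_N$, and then for $U_N'$. By the Arzel\`a--Ascoli theorem, any sequence $N\to\infty$ has a subsequence along which $U_N$ and $W_N$ converge locally uniformly. By Eq.~\eqref{UW}, so do their derivatives. The limit of $U_N$ is a bounded solution of $y''=sy$. Therefore
\begin{equation}
U_N\to\gamma\Ai,\qquad W_N\to\gamma\Ai'\qquad\text{in }C^1_{\rm loc}(\mathbb R),
\label{conv}
\end{equation}
and $\gamma\ne0$ by Eq.~\eqref{nonzero}. We work along such a subsequence.

Define $Y_N=L(\psi_{N-1}-\psi_N)/M=W_N+L(r-1)U_N$. For bounded $s$, the factor $L(r-1)$ and its $s$ derivative are $O(1/L)$, so $Y_N\to\gamma\Ai'$ in $C^1_{\rm loc}$ as well. Equation~\eqref{CD} gives exactly
\begin{equation}
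\widehat K_N=\Lambda_NG_N,\qquad \Lambda_N=\frac{a_NM^2}{L},\qquad
G_N(s,t)=\frac{U_N(s)Y_N(t)-U_N(t)Y_N(s)}{s-t}.
\label{G}
\end{equation}
Convergence in $C^1_{\rm loc}$ implies locally uniform convergence of difference quotients. Hence $G_N\to\gamma^2\KG$ locally uniformly, the diagonal included.

It remains to find $\Lambda_N$. Let $\sigma$ be a zero of $\Ai$. Since $\Ai$ changes sign there, $U_N$ has zeros $\sigma_N\to\sigma$. Orthonormality gives $\int\widehat K_N(s,t)^2dt=\widehat K_N(s,s)$, and therefore
\begin{equation}
\Lambda_N\int G_N(\sigma_N,t)^2\,dt=G_N(\sigma_N,\sigma_N).
\label{rep}
\end{equation}
At $s=\sigma_N$ the term containing $Y_N(t)$ drops out of $G_N$, so that for every real $t\ne\sigma_N$
\begin{equation}
|G_N(\sigma_N,t)|=\frac{|Y_N(\sigma_N)|\,|U_N(t)|}{|t-\sigma_N|}\le\frac{O(1)}{|t-\sigma_N|}.
\label{dom}
\end{equation}
As $G_N$ is also locally bounded, the integrand in Eq.~\eqref{rep} is $O(1/(1+t^2))$ uniformly in $N$. Dominated convergence and Eq.~\eqref{airyrep} give
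\[
\Lambda_N\longrightarrow\frac{\gamma^2\KG(\sigma,\sigma)}{\gamma^4\int\KG(\sigma,t)^2\,dt}=\frac1{\gamma^2}.
\]
Thus $\gamma$ cancels from the limit of $\Lambda_NG_N$. Every sequence $N\to\infty$ has a subsequence with this same limit, and we conclude that
\begin{equation}
\lim_{N\to\infty}\widehat K_N(s,t)=\KG(s,t)
\label{result}
\end{equation}
uniformly on compact sets. This proves the Theorem for monomials.

For the two ensembles of Ref.~\cite{KF}, Eqs.~\eqref{edge} and \eqref{scale} become
\begin{align}
V=\tfrac12\eps^4:&\qquad D_N=2\Bigl(\frac N{12}\Bigr)^{1/4},\qquad \eps_s=D_N+\frac{s}{(18D_N^5)^{1/3}},\\
V=\tfrac1{12}\eps^6:&\qquad D_N=2\Bigl(\frac N{10}\Bigr)^{1/6},\qquad \eps_s=D_N+\frac s{D_N^3}\Bigl(\frac{128}{225}\Bigr)^{1/3}.
\end{align}
That reference uses these scalings with $2a_N$ in place of $D_N$. By Eq.~\eqref{aN}, the replacement shifts a bounded $s$ by $O(N^{-1/3})$ and multiplies $d\eps_s/ds$ by $1+O(1/N)$, so the limit is unchanged. Hence Eq.~\eqref{result} contains Eqs.~(19) and (31) of Ref.~\cite{KF}. As a check, the squared amplitude of the Airy function is $\gamma^2M^2\sim2L/D_N$. The last expression equals $(12D_N)^{1/3}$ and $(15/4)^{1/3}D_N$ in the two cases, the values found there by fitting.

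\section{Even polynomial confinement potential}
\label{poly}

Now let $V$ be any potential of the form \eqref{model}, with lower coefficients of either sign. The monomial form was used only to obtain Eqs.~\eqref{aN} and \eqref{h}, so we revisit these two.

The left side $f(D)$ of Eq.~\eqref{edge} satisfies $Df'(D)\sim2mf(D)$ as $D\to\infty$. Hence again $D_n\asymp n^{1/(2m)}$ and $D_{n+j}=D_n[1+O(1/n)]$. Equation~\eqref{freud} now runs over closed walks of all lengths $2k\le2m$, with $g_k$ in place of $g$. By Eq.~\eqref{edge}, $\alpha_n=D_n/2$ still satisfies it with an error $O(1)$.

The terms may now have either sign, so the upper bound on $a_n$ needs another argument. From $\int(y\psi_n^2)'\,dy=0$ we get $2\int yV'\psi_n^2\,dy=2n+1$. Since $yV'(y)\ge\kappa y^{2m}-O(1)$, it follows that
\[
a_n^{2m}\le\int y^{2m}\psi_n^2\,dy=O(n).
\]
The lower bound on $a_n$ and Eqs.~\eqref{lin} and \eqref{energy} follow as before. Walks of length $2m$ still have $\mu_\omega\asymp n$, while shorter walks have $|\mu_\omega|=O(n^{1-1/m})$. Now $n^{1-1/m}\le\eta n$ for all but finitely many $n$, and $\tau$ is bounded. The shorter walks therefore change the left side of Eq.~\eqref{energy} by at most $O(\eta)E+O_\eta(e^{-\eta N})$. For a small fixed $\eta$ we obtain $E=O(\sqrt{E/N})+O(e^{-\eta N})$. So $E=O(1/N)$, and Eq.~\eqref{aN} holds.

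Next insert the monomials of $V$ one at a time in Eq.~\eqref{ABC}. This gives the estimates of Eq.~\eqref{h} with $h$ replaced by
\begin{equation}
h_N(z)=\sum_{k=1}^m\frac{2k\,g_kD_N^{2k}}N\sum_{j=0}^{k-1}c_jz^{2k-2-2j}.
\end{equation}
The coefficients of $h_N$ tend to those of $h$. Thus $A\ge\kappa(1+z^2)^{m-1}$ for large $N$, and $A\to2m$ for bounded $s$. The $O(1/N)$ estimates for $r$ and $q$ also persist, because they require only this lower bound, bounded coefficients, and the relations $B-zA=O(1/N)$ and $C-A=O(1/N)$. The argument from Eq.~\eqref{uv} to Eq.~\eqref{result} now applies word for word, and the Theorem is proved.

\section{Concluding remarks}

For a fixed even polynomial potential, the Airy kernel follows from three elementary steps. A weighted sum of squares locates the edge. Sonin's monotonicity shows that the wavefunction, divided by its maximum, has a nonzero Airy limit. The reproducing identity at one zero fixes the amplitude. No equilibrium measure, contour deformation, WKB approximation or operator limit enters. The Gaussian result is not assumed either, since it is the case $m=1$.

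The reduction to the Airy equation is that of Kanzieper and Freilikher \cite{KF}. Bonan and Clark \cite{BC} used the differential equation to bound these wavefunctions, and subsequential limits of reproducing kernels are central to the method of Levin and Lubinsky \cite{LL}. What we have not seen elsewhere is the determination of the amplitude through Eqs.~\eqref{rep} and \eqref{dom}. It replaces both the matching to the bulk in Ref.~\cite{KF} and the asymptotics on the diagonal to which Ref.~\cite{LL} reduces the problem.

The longer methods give more than is claimed here. For example, Ref.~\cite{DG} allows odd terms in $V$. It also provides a rate of convergence and the tail bounds needed for the law of the largest eigenvalue.

\end{document}
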